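\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{defini}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{them}{Theorem}
\newtheorem{corol}{Corollary}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Edge Strengths and Tsirelson Bounds\\ of Partitioned Markov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the mutual information between the two groups of a partitioned Markov network is shared among the edges that link them.
The passage structure suggests a simple rule: two edges can use the same information only if they lie in a common passage.
We prove this rule for all distributions when the links form a forest, and up to a factor of the maximum degree in general. It fails on every graph with a chordless cycle of length at least six.
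For Gaussian networks we find the exact rule on every graph: the best constant comparing a weighted sum of edge strengths with the mutual information \emph{equals} the Tsirelson bound of a Bell experiment defined by the graph.
As consequences, the edges of strength at least $\epsilon$ in a scalar Gaussian network with mutual information $I$ are covered by $\exp(O(I/\epsilon))$ passages in any dimension, this is optimal, and for vector-valued nodes the best constant cannot be approximated by any algorithm.
A discrete network on six nodes exceeds the Tsirelson bound.
\end{abstract}

\section{Introduction}
A Partitioned Markov Network (PMN) \citep{Liu} describes the links between two groups of random variables $X1$ and $X2$, and leaves the structure inside each group unspecified. Its central object is the Partitioned Ratio (PR) $\frac{P(X1,X2)}{P(X1)P(X2)}$, which \citet{Liu} relate to the complete bipartite subgraphs between the groups, called \emph{passages}. The expected logarithm of the PR is the mutual information $I=I(X1;X2)$.

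Once the links are known, it is natural to ask how much of $I$ they account for. For example, suppose that three cross-party pairs of senators each share a tenth of a bit, given all other votes. Must the two parties share three tenths of a bit? If the three links lie in one passage, they may all carry the same signal, and the answer is no. If no two of them lie in a common passage, one expects their contributions to add. However, arbitrary interactions within each party may couple the three links.

Earlier work bounds $I$ from both sides. The area law bounds it from above by the size of the boundary \citep{Wolf}. From below, \citet{JogLoh} show that omitting an edge costs at least its conditional mutual information in Kullback-Leibler (KL) divergence. They also show, using a star, that the cost need not grow with the number of omitted edges. For Ising models of bounded width, \citet{SW} obtain a separation that grows with the size of a matching. Lower bounds on the information at one node drive the learning algorithms of \citet{Bresler} and \citet{HKM}. These lower bounds either concern a single node or restrict the interactions inside the groups.

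Is there an \emph{exact} rule that uses only the graph between the groups? We show that for Gaussian networks there is, and that it comes from quantum mechanics. Consider two separated observers. One is given a node $u$ of the first group, the other a node $v$ of the second, and each accepts or rejects. They must never both accept when $(u,v)$ is not an edge. Classical observers can only agree in advance on a random passage. Entangled observers can do more. We prove that the probabilities with which \emph{entangled} observers both accept obey exactly the same upper bounds as the edge strengths of Gaussian PMNs, measured as fractions of $I$. The result holds at any coupling strength, and it allows one of the groups to have an arbitrary distribution.

Section \ref{sec.back} recalls PMNs and formulates the question. Section \ref{sec.split} gives inequalities valid for all distributions. The characterization is in Section \ref{sec.char}, and its consequences for large networks are in Section \ref{sec.high}. Section \ref{sec.ex} works out the hexagon, where the passage rule, the Gaussian rule and the general rule all differ.

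\section{Background and Preliminaries}
\label{sec.back}
Throughout, $X1=(X_u)_{u\in U}$ and $X2=(X_v)_{v\in V}$ for finite sets $U,V$. Each variable takes values in a finite set or a Euclidean space. Densities are strictly positive, $I=I(X1;X2)$ is finite, and logarithms are natural.

\subsection{Background and Motivation}
The definition of a PMN involves only the edges between the groups. We therefore fix a bipartite graph $H=(U,V,E)$, and write $N(i)$ for the neighbors of node $i$ and $d_i=|N(i)|$.

\begin{defini}[PMN and Passage \citep{Liu}]
$P$ is a PMN on $H$ if every node is conditionally independent of the set of its non-neighbors in the other group, given all remaining variables. A passage is a nonempty set of edges of the form $B=U'\times V'\subseteq E$.
\end{defini}

A Gaussian distribution with precision matrix $\left(\begin{smallmatrix}\Omega_1&\Omega_{12}\\ \Omega_{21}&\Omega_2\end{smallmatrix}\right)$ is a PMN on $H$ exactly when the $(u,v)$ block of $\Omega_{12}$ vanishes for all $(u,v)\notin E$. If its mean is zero, the logarithm of its PR is, up to a constant,
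\begin{align}
\label{eq.pr}
-x_1^\top\Omega_{12}x_2-\tfrac12x_1^\top\Omega_{12}\Omega_2^{-1}\Omega_{21}x_1-\tfrac12x_2^\top\Omega_{21}\Omega_1^{-1}\Omega_{12}x_2 .
\end{align}
This is the quadratic form estimated by \citet{Ma}.

Theorem 4 of \citet{Liu} asserts that the PR of every PMN factorizes over passages. Formula \eqref{eq.pr} shows that this needs a further hypothesis. Take two scalar nodes in each group, $\Omega_{12}=\theta\,\Id$ with small $\theta\ne0$, and a non-diagonal $\Omega_2$. Then \eqref{eq.pr} couples the two nodes of $U$, although no passage contains both. We will not use that theorem. The effects found below also occur when the factorization does hold (Section \ref{sec.ghex}).

\subsection{Definitions}
\paragraph{Notations.} $X_A$ collects the variables indexed by $A$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product of matrices. Projections are orthogonal. A \emph{weight} is a function $w:E\to[0,\infty)$, and $w(B)=\sum_{e\in B}w_e$. A set of edges is identified with its indicator weight.

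\paragraph{Edge Strength and Splitting.}
The \emph{strength} of a pair $(u,v)\in U\times V$ is
\[
I_{uv}=I(X_u;X_v\mid X_{U\setminus u},X_{V\setminus v}).
\]
It vanishes on non-edges. It is the least KL divergence from $P$ to a model without the edge $(u,v)$ \citep[Theorem 1]{JogLoh}, just as $I$ is the least KL divergence to a model with no edges between the groups.

\begin{defini}[Splitting]
The information of $P$ \emph{splits over passages} if there are numbers $\lambda_B\ge0$, one for each passage, such that
\[
\sum_B\lambda_B\le I,\qquad I_{uv}\le\sum_{B\ni(u,v)}\lambda_B\quad\text{for all }(u,v)\in E.
\]
\end{defini}

For instance, suppose each passage carries its own independent block of variables, with one component at each of its nodes. Then the information splits, with $\lambda_B$ the mutual information across the block of $B$. By linear programming duality, splitting is equivalent to
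\begin{align}
\label{eq.classical}
\sum_{(u,v)\in E}w_{uv}I_{uv}\le\Big(\max_Bw(B)\Big)\,I\qquad\text{for every weight }w.
\end{align}
Our question is whether \eqref{eq.classical} holds and, if it does not, what the correct constant is.

\section{Splitting over Passages}
\label{sec.split}
\subsection{Fundamental Properties}
We begin with the part of \eqref{eq.classical} that needs no distributional assumption.

\begin{them}
\label{thm.all}
Let $P$ be any PMN on $H$.
\begin{enumerate}
\item[(a)] If the edges $(u_1,v_1),\dots,(u_k,v_k)$ satisfy $(u_i,v_j)\notin E$ for all $i<j$, then $\sum_jI_{u_jv_j}\le I$.
\item[(b)] With empty maxima read as zero,
\[
\sum_{(u,v)\in E}\frac{I_{uv}}{d_ud_v}\le\sum_{u\in U}\max_{v\in N(u)}\frac{I_{uv}}{d_v}\le I.
\]
\item[(c)] If $H$ is a forest, the information of $P$ splits over passages.
\end{enumerate}
\end{them}
The proof is in Appendix \ref{app.all}. Part (a) is a relative of the inequality of \citet{Han}. Its edge sets are the uniquely restricted matchings of \citet{GHL}, and colorings by such matchings were studied by \citet{BRS}.

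If all degrees are at most $d$, part (b) gives $\sum I_{uv}\le d^2I$. Hence at most $d^2I/\epsilon$ edges have strength at least $\epsilon$, whatever happens inside the groups. The constant $d^2$ is attained on the complete bipartite graph by $P(x)\propto\exp(\theta\prod_ix_i)$ with $x_i=\pm1$, where every $I_{uv}$ equals $I$. Part (b) also gives splitting up to a factor $d$: put the mass $\max_vI_{uv}$ on the passage $\{u\}\times N(u)$.

\subsection{From Passages to Projections}
A passage assigns $0$ or $1$ to each node so that the product vanishes on non-edges. We now replace these numbers by projections.

\begin{defini}[Strategy]
A \emph{strategy} on $H$ consists of a real matrix $M$ of any finite size with $\|M\|=1$, and projections $(Q_u)_{u\in U}$ and $(R_v)_{v\in V}$, such that
\[
q_{uv}:=\|Q_uMR_v\|^2=0\qquad\text{for all }(u,v)\notin E.
\]
The \emph{Tsirelson bound} of a weight $w$ is $\omega(H,w)=\sup\sum_{(u,v)\in E}w_{uv}q_{uv}$, the supremum being over all strategies on $H$.
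\end{defini}

If $M$ is read as a bipartite unit vector $\psi$, then $q_{uv}=\psi^\top(Q_u\otimes R_v)\psi$ is the probability that two observers sharing $\psi$ both accept. Thus $\omega$ is the quantum value of a Bell expression \citep{Tsirelson}, with prescribed zeros as in the paradox of \citet{Hardy}. Complex matrices give nothing more, since each entry can be replaced by a real $2\times2$ block and $M$ renormalized. Strategies of size one show that $\omega(H,w)\ge\max_Bw(B)$.

The following observation explains where strategies come from. When the groups are weakly coupled, the PR itself plays the role of the shared state.

\begin{prop}
\label{prop.weak}
On finite alphabets, let $P_t\propto\mu(x_1)\nu(x_2)e^{t\phi(x_1,x_2)}$ be a PMN on $H$ for all $t$, where $\phi$ is not of the form $f(x_1)+g(x_2)$. Then there is a strategy on $H$ with $I_{uv}/I\to q_{uv}$ as $t\to0$.
\end{prop}
\begin{proof}
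Under $\mu\otimes\nu$, put $\tilde\phi=\phi-\Ex[\phi|X1]-\Ex[\phi|X2]+\Ex\phi$ and $\sigma^2=\Ex\tilde\phi^2>0$. The PR is $1+t\tilde\phi+O(t^2)$, so $I=t^2\sigma^2/2+O(t^3)$. Let $M:L^2(\nu)\to L^2(\mu)$ have kernel $\tilde\phi/\sigma$, and let $Q_u=\Id-\Ex_\mu[\,\cdot\,|X_{U\setminus u}]$ and $R_v=\Id-\Ex_\nu[\,\cdot\,|X_{V\setminus v}]$. The same expansion, applied to the conditional law of $(X_u,X_v)$, gives $I_{uv}=t^2\sigma^2\|Q_uMR_v\|^2/2+O(t^3)$. On non-edges $I_{uv}=0$, so $Q_uMR_v=0$.
\end{proof}

\section{Characterization of Gaussian PMNs}
\label{sec.char}
Proposition \ref{prop.weak} is only a limit. For Gaussian networks the correspondence holds at every coupling strength, and we establish it in two steps. The first step goes from networks to strategies.

Call $P$ \emph{conditionally Gaussian} if $X2$ given $X1$ is Gaussian with a fixed covariance matrix and a square-integrable mean. The mean may be any nonlinear function of $X1$, and $X1$ may have any distribution.

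\begin{them}
\label{thm.up}
If $P$ is a conditionally Gaussian PMN on $H$ with $I>0$, then there is a strategy on $H$ such that
\[
I_{uv}\le q_{uv}\,I\qquad\text{for all }(u,v).
\]
If $P$ is Gaussian, one can take $\rank Q_u\le\dim X_u$ and $\rank R_v=\dim X_v$.
\end{them}
The proof is in Appendix \ref{app.up}. We reveal $X2$ gradually and integrate the posterior covariance of its conditional mean. By the identity of \citet{GSV}, the result is a positive semidefinite matrix $\rho$ with trace $I$. Revealing $X_{U\setminus u}$ as well gives a smaller matrix $\rho_u\preceq\rho$. Such a family is what one observer can prepare for another by measuring half of an entangled state \citep{HJW}. The point is that this single family controls all edge strengths at once and respects all the zeros of $H$.

The second step goes from strategies to networks.

\begin{them}
\label{thm.down}
For every strategy on $H$ with $q\neq0$ and every $\gamma<1$, there is a Gaussian PMN on $H$ with $I>0$ and
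\[
I_{uv}\ge\gamma\,q_{uv}\,I\qquad\text{for all }(u,v).
\]
Its nodes have dimensions $\max(1,\rank Q_u)$ and $\max(1,\rank R_v)$.
\end{them}
The proof is in Appendix \ref{app.down}. Together, the two theorems answer our question for Gaussian networks.

\begin{corol}
\label{cor.main}
For every $H$ and every weight $w$, the least constant $C$ such that
\[
\sum_{(u,v)\in E}w_{uv}I_{uv}\le C\,I(X1;X2)
\]
holds for all Gaussian PMNs on $H$, with nodes of any dimension, is $C=\omega(H,w)$. The constant is the same for conditionally Gaussian PMNs. For Gaussian PMNs with scalar nodes, it is the supremum over strategies whose projections have rank at most one.
\end{corol}

In particular, every quantum violation of a Bell inequality of the form \eqref{eq.classical} yields an ordinary Gaussian distribution whose information does not split. Such violations are common.

\begin{them}
\label{thm.cycle}
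If $H$ has a chordless cycle of length at least six, then there is a Gaussian PMN on $H$ with scalar nodes whose information does not split over passages. Consequently, if $H$ has no $4$-cycle, the information of every PMN on $H$ splits if and only if $H$ is a forest.
\end{them}
The proof is in Appendix \ref{app.cycle}.

\section{High-dimensional Consequences}
\label{sec.high}
When degrees are unbounded, a small $I$ does not limit the number of strong edges. For scalar Gaussian networks it does limit the number of passages needed to describe them.

\begin{them}
\label{thm.count}
There are absolute constants $C,c>0$ with the following properties.
\begin{enumerate}
\item[(a)] In every Gaussian PMN with scalar nodes, the edges with $I_{uv}\ge\epsilon>0$ are covered by at most $\exp(CI/\epsilon)$ passages.
\item[(b)] For arbitrarily large values of $I/\epsilon$, there is such a PMN with a nonempty set of edges of strength at least $\epsilon$, of which no passage contains more than a fraction $\exp(-cI/\epsilon)$.
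\end{enumerate}
\end{them}
The proof is in Appendix \ref{app.count}. The bound in (a) does not involve the number of nodes, the degrees, or the spectrum of the precision matrix, and (b) shows that it is optimal up to the constant $C$. Under splitting, the fraction in (b) would be at least $\epsilon/I$. The example also shows that the factor $d$ obtained from Theorem \ref{thm.all} cannot be reduced below a fixed positive power of $d$.

One might hope for a more explicit description of the constant in Corollary \ref{cor.main}. When the nodes may be vectors, no computable description exists.

\begin{them}
\label{thm.unc}
Fix $K\ge1$. No algorithm, given $H$ and $S\subseteq E$, approximates within a factor $K$ the least $C$ such that $\sum_{(u,v)\in S}I_{uv}\le C\,I$ for all Gaussian PMNs on $H$.
\end{them}
The proof is in Appendix \ref{app.unc}. It combines Corollary \ref{cor.main} with the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \citep{Ji}. The graph is a bipartite version of the game graph of \citet{MRV}, for which \citet{MSS} gave a gap-preserving reduction. A crude rounding argument suffices here, because $\omega$ is exactly multiplicative. Uncomputability has recently been reported for a different Gaussian quantity, the capacity of a communication network \citep{GNC}.

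\section{Examples}
\label{sec.ex}
Let $H$ be the hexagon with nodes $u_i,v_i$ for $i\in\mathbb{Z}_3$, whose non-edges are the pairs $(u_i,v_{i+1})$. A passage contains at most two of the six edges, and at most one of the three edges $(u_i,v_i)$.

\subsection{Gaussian Hexagon}
\label{sec.ghex}
Any two nodes of the same group have a common neighbor. By \eqref{eq.pr}, the PR of every Gaussian PMN on the hexagon therefore factorizes over passages. Splitting would bound the total edge strength by $2I$, but the true constant is larger.

\begin{prop}
\label{prop.hex}
Every conditionally Gaussian PMN on the hexagon satisfies
\[
\sum_{(u,v)\in E}I_{uv}\le\frac94\,I,\qquad\sum_iI_{u_iv_i}\le\frac{3\sqrt3}{4}\,I.
\]
The constant $9/4$ is optimal, even for Gaussian PMNs with scalar nodes.
\end{prop}
The proof is in Appendix \ref{app.hex}. The optimal strategy is the three-setting experiment of \citet{Mermin}. Inserting it into the precision matrix \eqref{eq.omega} with $t=1/2$ and $\eta=1/20$ gives a $6\times6$ example with $I\approx0.1245$ and six edges of strength about $0.0444$, a ratio of $2.14$.

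\subsection{Discrete Hexagon}
Strongly coupled discrete networks can go beyond the Tsirelson bound.

\begin{prop}
\label{prop.disc}
There are strictly positive PMNs on the hexagon, with finite alphabets and only pairwise interactions between the groups, for which $\sum_iI_{u_iv_i}/I$ is arbitrarily close to
\[
\frac{\log108}{\log36}=1.3065\ldots>1.2990\ldots=\frac{3\sqrt3}{4}.
\]
\end{prop}
The proof is in Appendix \ref{app.disc}. Thus Theorem \ref{thm.up} does not extend to all distributions. We do not determine the best constant over all PMNs; for these three edges, Theorem \ref{thm.all}(a) applied to each pair bounds it by $3/2$. We also leave open whether the information always splits when $H$ has $4$-cycles but no longer chordless cycle.

\appendix

\section{Proof of Theorem \ref{thm.all}}
\label{app.all}
\begin{proof}
For $A\subseteq U$ and $C\subseteq V$, let $F(A,C)=I(X_A;X_C\mid X_{U\setminus A},X_{V\setminus C})$. For $A\subseteq A'$, the chain rule gives
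\[
F(A',C)-F(A,C)=I(X_{A'\setminus A};X_C\mid X_{U\setminus A'},X_{V\setminus C}).
\]
The right side is nonnegative and, by the chain rule again, is at most $I(X_{A'\setminus A};X_V\mid X_{U\setminus A'})$. Hence
\begin{align}
\label{eq.incr}
0\le F(A',C)-F(A,C)\le F(A',V)-F(A,V).
\end{align}
The PMN property says that $F(U\setminus N(v),\{v\})=0$.

(a) Let $A_j=\{u_1,\dots,u_j\}$ and $A_0=\emptyset$. Since $A_{j-1}\subseteq U\setminus N(v_j)$, we have $F(A_{j-1},\{v_j\})=0$. By \eqref{eq.incr},
\[
I_{u_jv_j}\le F(A_j,\{v_j\})\le F(A_j,V)-F(A_{j-1},V).
\]
The sum over $j$ telescopes to $F(A_k,V)\le F(U,V)=I$.

(b) The first inequality bounds an average by a maximum. For the second, let $v(u)$ attain the maximum for each non-isolated $u$. Order $U$ uniformly at random, and keep $u$ if it is the first element of $N(v(u))$. This happens with probability $1/d_{v(u)}$. The edges $(u,v(u))$ of the kept nodes, listed in this order, satisfy the condition of (a). Taking expectations proves the claim.

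(c) It suffices to prove \eqref{eq.classical} when $\max_Bw(B)=1$. Stars are passages, so $w$ is a fractional matching. Since $H$ is bipartite, $w$ is a convex combination of matchings. Given a matching $\{(u_i,v_i)\}$, draw an arc $j\to i$ whenever $i\ne j$ and $(u_i,v_j)\in E$. A directed cycle would give a cycle in $H$. So the arcs admit a topological order, and (a) applies to the matching in that order.
\end{proof}

\section{Proof of Theorem \ref{thm.up}}
\label{app.up}
We use the following identity \citep[Theorem 2]{GSV}. If $\zeta$ is a square-integrable random vector and $W$ is an independent standard Brownian motion in the same Euclidean space, then
\begin{align}
\label{eq.immse}
I(\zeta;\zeta+W_1)=\frac12\int_0^1\tr\Ex\Cov(\zeta\mid t\zeta+W_t)\,\mathrm{d}t .
\end{align}

\begin{proof}
First we choose coordinates. Let $\Omega_2^{-1}$ be the conditional covariance of $X2$, and put $\xi=\Omega_2^{1/2}\Ex[X2|X1]$. We may realize $\Omega_2^{1/2}X2$ as $Y_1$, where
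\[
Y_t=t\xi+W_t,\qquad0\le t\le1,
\]
and $W$ is a standard Brownian motion independent of $X1$. Let $R_v$ project onto the image under $\Omega_2^{1/2}$ of the coordinate subspace of node $v$. The linear maps $Y_1\mapsto X_{V\setminus v}$ and $Y_1\mapsto(\Id-R_v)Y_1$ have the same kernel, so these two vectors determine each other. Define
\[
\rho=\frac12\int_0^1\Ex\Cov(\xi\mid Y_t)\,\mathrm{d}t,\qquad
\rho_u=\frac12\int_0^1\Ex\Cov(\xi\mid Y_t,X_{U\setminus u})\,\mathrm{d}t .
\]
By \eqref{eq.immse}, $\tr\rho=I(\xi;Y_1)=I$. By the law of total covariance, $0\preceq\rho_u\preceq\rho$.

Second, we show that
\begin{align}
\label{eq.dom}
I_{uv}\le\tr(R_v\rho_u).
\end{align}
Let $Z=(X_{U\setminus u},(\Id-R_v)Y_1)$. The process $R_vW$ is independent of $(X1,Z)$, so
\[
I_{uv}=I(X1;R_vY_1\mid Z)=I(R_v\xi;R_vY_1\mid Z).
\]
Applying \eqref{eq.immse} conditionally on $Z$, in the range of $R_v$, gives
\[
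I_{uv}=\frac12\int_0^1\tr\Ex\Cov(R_v\xi\mid Z,R_vY_t)\,\mathrm{d}t .
\]
The bridge $G_t=(\Id-R_v)(W_t-tW_1)$ is independent of $(X1,W_1,R_vW)$. Adding it to the conditioning therefore does not change the integrand. Since
\[
(\Id-R_v)Y_t=t(\Id-R_v)Y_1+G_t,
\]
the triple $(Z,R_vY_t,G_t)$ determines $(Y_t,X_{U\setminus u})$. The integrand is thus at most $\tr\Ex\Cov(R_v\xi\mid Y_t,X_{U\setminus u})$, which proves \eqref{eq.dom}.

Third, we show that
\begin{align}
\label{eq.zero}
\tr(R_v\rho_u)=0\qquad\text{if }(u,v)\notin E.
\end{align}
In this case $I_{uv}=0$, so $R_vY_1$ and $X1$ are conditionally independent given $Z$. Hence, almost surely,
\[
R_v\xi=\Ex[R_vY_1\mid X1,Z]=\Ex[R_vY_1\mid Z]=f(X_{U\setminus u},(\Id-R_v)Y_1)
\]
for a measurable $f$. Given $X1$, the vector $(\Id-R_v)Y_1$ has a positive density on the kernel of $R_v$. By Fubini's theorem there is a fixed $y$ with $R_v\xi=f(X_{U\setminus u},y)$ almost surely. So $R_v\xi$ is a function of $X_{U\setminus u}$, and \eqref{eq.zero} follows.

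Finally we build the strategy. Put $M=\rho^{1/2}/\sqrt I$, so that $\|M\|=1$. Let $T_u=(\rho^{1/2})^+\rho_u(\rho^{1/2})^+$, where $+$ denotes the pseudoinverse. Since $0\preceq\rho_u\preceq\rho$, we have $0\preceq T_u\preceq\Id$ and $\rho_u=\rho^{1/2}T_u\rho^{1/2}$. Let $Q_u$ project onto the range of $T_u$. Then $Q_u\succeq T_u$, and
\[
I\,\|Q_uMR_v\|^2=\tr(R_v\rho^{1/2}Q_u\rho^{1/2})\ge\tr(R_v\rho_u)\ge I_{uv}.
\]
If $(u,v)\notin E$, then \eqref{eq.zero} gives $T_u^{1/2}\rho^{1/2}R_v=0$, and hence $Q_uMR_v=0$.

By construction $\rank R_v=\dim X_v$. If $P$ is Gaussian, then $\xi=\xi_0+\sum_uL_uX_u$ for a constant $\xi_0$ and matrices $L_u$. The range of $\rho_u$ lies in that of $L_u$, so $\rank Q_u\le\dim X_u$.
\end{proof}

\section{Proof of Theorem \ref{thm.down}}
\label{app.down}
\begin{proof}
Let the columns of $A_u$ be an orthonormal basis of the range of $Q_u$, and let $A_u$ be a single zero column if $Q_u=0$. Define $C_v$ from $R_v$ in the same way. Concatenate these matrices into $A=[A_u]_{u\in U}$ and $C=[C_v]_{v\in V}$. For $0<t<1$ and $\eta>0$, consider the precision matrix
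\begin{align}
\label{eq.omega}
\begin{pmatrix}\Omega_1&\Omega_{12}\\ \Omega_{21}&\Omega_2\end{pmatrix}
=\begin{pmatrix}A^\top A+\eta\,\Id&-tA^\top MC\\-tC^\top M^\top A&C^\top C+\eta\,\Id\end{pmatrix}.
\end{align}
It is positive definite because the operator norm of $M$ is at most one. Since $\|A_u^\top MC_v\|^2=q_{uv}$, it defines a PMN on $H$.

The mutual information of a Gaussian pair is $-\frac12\log\det(\Id-KK^\top)$, where $K=\Omega_1^{-1/2}\Omega_{12}\Omega_2^{-1/2}$. When $\|K\|<1$, passing to singular values gives
\begin{align}
\label{eq.sandwich}
\tfrac12\|K\|^2\le-\tfrac12\log\det(\Id-KK^\top)\le-\tfrac12\log(1-\|K\|^2).
\end{align}
The matrices $A\Omega_1^{-1/2}$ and $C\Omega_2^{-1/2}$ are contractions. Thus $\|K\|\le t$ and $I\le-\frac12\log(1-t^2)$.

Given all other variables, the precision matrix of $(X_u,X_v)$ is the corresponding principal submatrix of \eqref{eq.omega}. If $q_{uv}>0$, its two diagonal blocks are $(1+\eta)\Id$. By \eqref{eq.sandwich},
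\[
I_{uv}\ge\frac{t^2q_{uv}}{2(1+\eta)^2}\ge\frac{t^2}{-(1+\eta)^2\log(1-t^2)}\;q_{uv}\,I .
\]
In particular $I\ge I_{uv}>0$ for some pair. The last fraction tends to one as $t,\eta\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm.cycle}}
\label{app.cycle}
\begin{proof}
We claim that for each $k\ge2$, the cycle of length $2k$ has a perfect matching $S$, unit vectors $a_u,c_v$ at its nodes, and a matrix $M$ such that $a_u^\top Mc_v=0$ for non-adjacent $u,v$ and
\begin{align}
\label{eq.over}
\sum_{(u,v)\in S}(a_u^\top Mc_v)^2>\|M\|^2 .
\end{align}
For $k=2$, take $M$ and all the vectors to be the scalar $1$.

To pass from $k$ to $k+1$, choose an edge $(u,v)\notin S$ of the cycle. Replace it by a path $u,v^*,u^*,v$, and add $(u^*,v^*)$ to $S$. For $0<\tau<1$, put
\[
L=-\frac{1-\tau^2}{\tau^2}\,a_u^\top Mc_v,\qquad M'=\begin{pmatrix}M&0\\0&L\end{pmatrix},
\]
\[
a_u'=(\sqrt{1-\tau^2}\,a_u,\tau),\qquad c_v'=(\sqrt{1-\tau^2}\,c_v,\tau),\qquad a'_{u^*}=c'_{v^*}=(0,1).
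\]
Append a zero to all other vectors. The choice of $L$ gives $a_u'^\top M'c_v'=0$, and the old zeros are preserved. The node $u^*$ pairs nontrivially only with $v$ and $v^*$, and $v^*$ only with $u$ and $u^*$. Both sides of \eqref{eq.over} gain the term $L^2$, and two old terms on the left are multiplied by $1-\tau^2$. So \eqref{eq.over} persists for small $\tau$, which proves the claim.

Now take a chordless cycle of length at least six in $H$. Normalize $M$, use the projections $a_ua_u^\top$ and $c_vc_v^\top$ on the cycle, and use zero elsewhere. This is a strategy on $H$ with $\sum_Sq_{uv}>1$. A passage contains at most one edge of $S$, since two would produce a $4$-cycle among the nodes of the chordless cycle. By Theorem \ref{thm.down}, a scalar Gaussian PMN violates \eqref{eq.classical}. The last assertion follows from Theorem \ref{thm.all}(c), because a shortest cycle is chordless.
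\end{proof}

\section{Proof of Theorem \ref{thm.count}}
\label{app.count}
\begin{proof}
(a) We may assume that some edge has strength at least $\epsilon$. By Theorem \ref{thm.up} there is a strategy with $q_{uv}=(a_u^\top Mc_v)^2\ge I_{uv}/I$, where $|a_u|,|c_v|\le1$. Put $\delta=\sqrt{\epsilon/I}$.

Sudakov's inequality \citep[Section 7.4]{Ver} states that a bounded set $\mathcal{K}$ is covered by at most $\exp(C_0\ell^2/r^2)$ balls of radius $r$, where $\ell=\Ex\sup_{z\in\mathcal{K}}g^\top z$ for a standard Gaussian vector $g$ and $C_0$ is absolute. For $\mathcal{K}=\{M^\top a:|a|\le1\}$ we have $\ell=\Ex|Mg|\le1$. So $U$ can be divided into at most $\exp(36C_0/\delta^2)$ classes, within each of which $|M^\top(a_u-a_{u'})|\le\delta/3$. Divide $V$ in the same way, using the vectors $Mc_v$.

Suppose $I_{uv}\ge\epsilon$, and let $u'$ and $v'$ belong to the classes of $u$ and $v$. Then
\[
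|a_{u'}^\top Mc_{v'}|\ge|a_u^\top Mc_v|-|M^\top(a_u-a_{u'})|-|M(c_v-c_{v'})|\ge\delta/3>0,
\]
so $(u',v')\in E$. The product of the two classes is therefore a passage. There are at most $\exp(72C_0I/\epsilon)$ such products.

(b) We use the vectors of \citet{BCT}. Let $D$ be a multiple of four, let $U$ and $V$ be copies of $\{\pm1\}^D$, and join $u$ to $v$ when $u^\top v\ne0$. The choice $M=\Id/\sqrt D$, $Q_u=uu^\top/D$, $R_v=vv^\top/D$ is a strategy with $q_{uu}=1/D$. By Theorem \ref{thm.down}, there is a scalar Gaussian PMN in which all $2^D$ edges $(u,u)$ have strength at least $\epsilon:=I/(2D)$.

The edges $(u,u)$ in one passage are indexed by a set of sign vectors with no orthogonal pair. By \citet[Theorem 1.11]{FR}, such a set has at most $(2-c_0)^D$ elements, for an absolute $c_0>0$. Since $D=I/(2\epsilon)$, the claim follows. In this example the degrees are at most $2^D$, and \eqref{eq.classical} fails by a factor of at least $(1-c_0/2)^{-D}/(2D)$.
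\end{proof}

\section{Proof of Theorem \ref{thm.unc}}
\label{app.unc}
By Corollary \ref{cor.main}, the constant in question is $\omega(H,S)$. We need two lemmas. The product $H\times H'$ has node sets $U\times U'$ and $V\times V'$, and a pair is an edge when both of its coordinates are edges.

\begin{lem}
\label{lem.mult}
$\omega(H\times H',S\times S')=\omega(H,S)\,\omega(H',S')$.
\end{lem}
\begin{proof}
Kronecker products of strategies give the lower bound. Conversely, take a strategy $(M,Q_{uu'},R_{vv'})$ on the product. Let $Q_u$ project onto the sum over $u'$ of the ranges of $Q_{uu'}$, and define $R_v$ likewise. If $(u,v)\notin E$, then $Q_{uu'}MR_{vv'}=0$ for all $u',v'$, so $Q_uMR_v=0$. Thus $(M,Q_u,R_v)$ is a strategy on $H$.

Fix $(u,v)$ and put $M_{uv}=Q_uMR_v$. We have $Q_{uu'}M_{uv}R_{vv'}=Q_{uu'}MR_{vv'}$, which vanishes on the non-edges of $H'$. Hence
\[
\sum_{(u',v')\in S'}\|Q_{uu'}MR_{vv'}\|^2\le\omega(H',S')\|M_{uv}\|^2 .
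\]
Summing over $(u,v)\in S$ gives the upper bound.
\end{proof}

A \emph{measurement} is a family of projections that sum to the identity.

\begin{lem}
\label{lem.round}
Let $\|M\|=1$, and let the projections $Q_1,\dots,Q_k,R_1,\dots,R_k$ satisfy $Q_aMR_b=0$ for $a\neq b$. Put $\delta=1-\sum_a\|Q_aMR_a\|^2$. Then $\delta\ge0$, and there are measurements $(Q_a')$ and $(R_a')$ such that, for all $a$,
\[
\|(Q_a'-Q_a)M\|\le2\sqrt\delta,\qquad\|M(R_a'-R_a)\|\le2\sqrt\delta .
\]
\end{lem}
\begin{proof}
Put $N_a=Q_aMR_a$. For $0\le a<k$, let $J_a$ project onto the sum of the ranges of $Q_1,\dots,Q_a$, and let $J_k=\Id$. Then $Q_a'=J_a-J_{a-1}$ defines a measurement. Since $Q_aJ_a=Q_a$ and $J_{a-1}MR_a=0$, we have $N_a=Q_a(Q_a'M)R_a$. The map $Z\mapsto Q_aZR_a$ is an orthogonal projection on matrices, so Pythagoras' theorem gives
\[
\sum_a\|Q_a'M-N_a\|^2=\sum_a\|Q_a'M\|^2-\sum_a\|N_a\|^2=\delta .
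\]
In particular $\delta\ge0$.

Now fix $a$, and apply the same construction to $R_1,\dots,R_k$ in an order that puts $a$ last. The last projection $R''$ satisfies $\|MR''-N_a\|\le\sqrt\delta$. Moreover $\Id-R''$ projects onto the sum of the ranges of the $R_b$ with $b\ne a$, so $Q_aMR''=Q_aM$. Therefore
\[
\|Q_aM-N_a\|=\|Q_a(MR''-N_a)\|\le\sqrt\delta .
\]
The triangle inequality gives the first bound. The second is symmetric.
\end{proof}

We use the theorem of \citet{Ji} in its synchronous form; see \citet{PSSTW} for the description of perfect synchronous strategies. There is an algorithm that turns a Turing machine into a two-player game, given by a set of $n$ questions, a set of $k$ answers, a rational distribution on pairs of questions, and a list of losing answer pairs for each pair of questions. It has the following properties.
\begin{itemize}
\item If the machine halts, there are measurements $(\Pi_{xa})_a$ on a finite-dimensional complex space, one for each question $x$, with $\Pi_{xa}\Pi_{yb}=0$ whenever $(x,y)$ can be asked and $(a,b)$ loses.
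\item Otherwise, every finite-dimensional entangled strategy loses with probability at least $1/2$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm.unc}]
Let $U$ and $V$ be copies of the set of question--answer pairs. Declare $((x,a),(y,b))$ a non-edge if $(x,y)$ can be asked and $(a,b)$ loses, or if $x=y$ and $a\ne b$. All other pairs are edges. Let $S$ consist of the edges of the form $((x,a),(x,a))$.

If the machine halts, use the projections $\Pi_{xa}$ on both sides, with $M$ a multiple of the identity, and pass to real matrices. This gives $\omega(H,S)\ge n$.

Suppose the machine does not halt, and take any strategy on $H$. For each question $x$, apply Lemma \ref{lem.round} to $(Q_{xa})_a$ and $(R_{xa})_a$, and call the resulting defect $\delta_x$. The strategy has value $n-\Delta$, where $\Delta=\sum_x\delta_x$. The measurements $Q'_{xa},R'_{yb}$ and the state $M$ form an entangled strategy for the game. A losing answer pair has $Q_{xa}MR_{yb}=0$, so its probability is
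\[
\|Q'_{xa}MR'_{yb}\|^2\le\big(\|(Q'_{xa}-Q_{xa})M\|+\|M(R'_{yb}-R_{yb})\|\big)^2\le16\Delta .
\]
Hence $16k^2\Delta\ge1/2$, and $\omega(H,S)\le n-1/(32k^2)$.

Compute an integer $r$ with $n^r>K^2\big(n-1/(32k^2)\big)^r$. By Lemma \ref{lem.mult}, approximating $\omega(H^r,S^r)$ within a factor $K$ would decide whether the machine halts.
\end{proof}

\section{Proof of Proposition \ref{prop.hex}}
\label{app.hex}
\begin{proof}
By Corollary \ref{cor.main} it suffices to consider strategies. Put $\alpha_i=Q_{u_i}M$ and $\beta_i=MR_{v_i}$. Then $q_{u_iv_j}=\langle\alpha_i,\beta_j\rangle$, and $\alpha_i$ is orthogonal to $\beta_{i+1}$. Hence
\[
\|\alpha_i+\beta_{i+1}\|^2=\|\alpha_i\|^2+\|\beta_{i+1}\|^2=\langle M,\alpha_i+\beta_{i+1}\rangle\le\|\alpha_i+\beta_{i+1}\|,
\]
so $\|\alpha_i+\beta_{i+1}\|\le1$. It follows that
\[
\sum_{i,j}q_{u_iv_j}=\Big\langle\sum_i\alpha_i,\sum_j\beta_j\Big\rangle\le\frac14\Big\|\sum_i(\alpha_i+\beta_{i+1})\Big\|^2\le\frac94 .
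\]
For equality, take $M=\Id/\sqrt2$ in the plane. Let $Q_{u_i}$ project onto the line at angle $\pi i/3$, and let $R_{v_{i+1}}=\Id-Q_{u_i}$. Every edge then has $q=3/8$.

For the second bound, put $\bar\alpha_i=\alpha_i-M/2$ and $\bar\beta_i=\beta_i-M/2$. These matrices have norm $1/2$, and
\[
\sum_i\|\bar\beta_i-\bar\beta_{i+1}\|^2=3\sum_i\|\bar\beta_i\|^2-\Big\|\sum_i\bar\beta_i\Big\|^2\le\frac94 .
\]
The differences $\beta_i-\beta_{i+1}$ sum to zero, so the Cauchy-Schwarz inequality gives
\[
\sum_iq_{u_iv_i}=\sum_i\langle\alpha_i,\beta_i-\beta_{i+1}\rangle=\sum_i\langle\bar\alpha_i,\bar\beta_i-\bar\beta_{i+1}\rangle\le\frac{\sqrt3}{2}\cdot\frac32 .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop.disc}}
\label{app.disc}
\begin{proof}
Let $e_1,e_2,e_3$ be unit vectors in the plane, each obtained from the previous one by a counterclockwise rotation through $120^\circ$. The set $T=\{ie_1+je_2:0\le j\le i\le2\}$, with $i,j$ integers, consists of the corners and the side midpoints of an equilateral triangle of side $2$. Let $o$ be its center, and define
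\[
s(p,p')=\tfrac12|p-p'|^2-\tfrac1{\sqrt3}\det(p-o,\,p'-o).
\]
Clearly $s(p,p)=0$. The line through two distinct points $p,p'\in T$ contains a side midpoint, so its distance from $o$ is at most $1/\sqrt3$. The absolute value of the determinant is this distance times $|p-p'|$. Since $|p-p'|\ge1$, we obtain
\begin{align}
\label{eq.slack}
s(p,p')\ge\tfrac12|p-p'|^2-\tfrac13|p-p'|>0 .
\end{align}

Let the two groups take values $x,y\in\{0,\dots,L+2\}^3$, and put $\pi(x)=\sum_ix_ie_i$. Let
\[
\Lambda=\{x:0\le x_3\le L,\ x_3\le x_2\le x_1\le x_3+2\}.
\]
The map $x\mapsto(\pi(x),x_3)$ is a bijection from $\Lambda$ to $T\times\{0,\dots,L\}$. Define
\[
P_\theta(x,y)\propto\exp\Big(-\theta\,s(\pi(x),\pi(y))-\theta^2\,\mathbf{1}[x\notin\Lambda]-\theta^2\,\mathbf{1}[y\notin\Lambda]\Big).
\]
The quantity $e_i^\top e_j+\det(e_i,e_j)/\sqrt3$ equals $1$, $0$ and $-1$ for $j=i$, $i+1$ and $i-1$ respectively. So the only part of $\log P_\theta$ that involves both groups is $\theta\sum_ix_i(y_i-y_{i-1})$. Thus $P_\theta$ is a strictly positive PMN on the hexagon.

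By \eqref{eq.slack}, as $\theta\to\infty$ the law $P_\theta$ converges to the uniform law on $\{(x,y)\in\Lambda^2:\pi(x)=\pi(y)\}$. Information is continuous on a finite alphabet, so we may compute in this limit. There, the common point $p=\pi(x)=\pi(y)$ and the heights $x_3,y_3$ are independent and uniform. Hence $I=\log6$.

Given the four variables other than $x_i$ and $y_i$, each of $x_i$, $y_i$ and $p$ determines the other two. So $I_{u_iv_i}$ is the conditional entropy of $p$ given those four variables. If $2\le x_3,y_3\le L-2$, the conditional law of $p$ is uniform on the points of $T$ that lie on the line through $p$ parallel to $e_i$. The lines in this direction meet $T$ in $3$, $2$ and $1$ points. Therefore, as $L\to\infty$,
\[
I_{u_iv_i}\to\frac{3\log3+2\log2}{6}=\frac{\log108}{6}.
\]
Summing over $i$ and dividing by $\log6$ gives the ratio $\log108/\log36$.
\end{proof}

\end{document}
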